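\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Near-Optimal Substitution for Every Client Dropout Pattern\\ in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) must often proceed without clients that drop out for reasons the server cannot control. Wang and Xu replace the update of an absent client by that of a similar client, and prove convergence up to a constant error floor. We determine the best achievable error on smooth nonconvex problems for \emph{every} dropout pattern and \emph{every} given matrix of client dissimilarities. Our algorithm, FL-TS, combines reports of similar clients and old reports by solving a regularized transport problem. A lower bound for all randomized algorithms matches its error up to logarithmic factors and, if local steps are allowed, the number of local steps. Three consequences need no knowledge of the dissimilarities. Under the participation assumptions of Wang and Xu the floor can be removed, and the optimal rate is of order $1/\log T$. Both delay parameters in the rate of FedSUM can be replaced by the delay averaged over clients and rounds. For periodic clients, the mean period in the leading term of Malenia SGD can be replaced by the squared mean of the square roots of the periods.
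\end{abstract}

\section{Introduction}
In federated learning (FL), a server minimizes the average of $K$ losses, each of which is accessible only to one client. When clients drop out, the server has to estimate their gradients from what it has received. It can borrow from another client and pay for the difference between their data. It can reuse an old report and pay for the distance the model has moved since. It can also wait. Most algorithms commit to one of these options, and most analyses summarize the dropout pattern by a worst-case quantity such as the longest absence.

Wang and Xu \cite{wx} studied the first option. Their Theorem 1 bounds the squared gradient norm by the usual FedAvg terms plus the mean squared substitution error. Their algorithm FL-FDMS finds a ``friend'' for each absent client, and the last term then tends to a constant of order $\alpha^2\sigma_F^2/E^2$. Here $\alpha$ bounds the dropout ratio, $\sigma_F^2$ bounds the mean squared difference between the updates of friends, and $E$ is the number of local steps. Is this floor necessary? For a given pattern, how should the three options be combined, and can any other method do better? This paper answers these questions.

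As in \cite{wx}, the pattern is an arbitrary sequence and need not be stochastic. Optimality is therefore meant for a fixed pattern and the worst losses for that pattern. If clients are instead sampled at random, independently of the losses, variance reduction can do better on average \cite{saga}.

\textbf{Main Contributions}. (1) We give a convergence bound for normalized steps with arbitrary substitution errors (Theorem \ref{thm:general}). Normalization puts staleness and dissimilarity on a common deterministic scale. (2) Our main result, Theorem \ref{thm:main}, characterizes the optimal error for each pattern and each dissimilarity matrix, up to logarithmic factors and the number of local steps. The algorithm sees the pattern online, while the lower bound also covers algorithms that know it in advance. (3) We derive explicit rates that improve those of \cite{fedsum,malenia,ringleader} when every client is $L$-smooth (Theorem \ref{thm:rates}). (4) In the setting of \cite{wx}, where friendship is hidden, we remove the floor and show that the resulting rate is sharp up to an absolute constant (Theorem \ref{thm:friends}).

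\section{Related Work}
Reusing the latest report of an absent client goes back to \cite{yan,mifa}, and MimiC \cite{mimic} uses old reports to correct the active clients. Other analyses assume balanced or stochastic availability \cite{wangji,swe}. The strongest explicit nonconvex bound we know for general patterns is that of FedSUM \cite{fedsum}, which depends on the maximum and on the time average of the \emph{largest} delay among the clients. Su et al.\ \cite{su} find the minimax error floor when an adversary chooses the dropouts after seeing the samples. That adversary is stronger than ours, and their result does not distinguish between patterns with the same dropout ratio.

The closest optimality results concern workers of unequal speed. Malenia SGD \cite{malenia} waits at each model until it has enough gradients from all workers. Ringleader ASGD \cite{ringleader} has the same complexity, up to the smoothness constant, without synchronization. Tyurin \cite{tyurin} proved that Malenia SGD is optimal among zero-respecting methods for arbitrary worker dynamics. In that lower bound only the average loss has to be $L$-smooth, and the clients may differ arbitrarily. In the standard FL class, where each client is $L$-smooth, we obtain a smaller complexity. Tyurin \cite{tyurin26} recently showed, on strongly convex quadratics, that similarity does not remove the dependence on the mean worker time at high accuracy. This is consistent with the additive start-up term in \eqref{eq:periodic}.

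We use several known ideas. Controlling the bias of old gradients by normalized steps is due to Cutkosky and Mehta \cite{cm}. Weights that balance worst-case bias against variance, and their duals, are classical in estimation \cite{donoho,kallus}. FedAVOT \cite{avot} uses transport for a different purpose, to align an availability distribution with target client weights. Our hard instances build on the chains and soft projection of \cite{carmon}, the Bernoulli masks and smooth cutoffs of \cite{arjevani}, and the distribution of a chain over clients and time windows in \cite{as,tyurin}. What we add is to read the chain off the dual of the algorithm's own transport problem, and to realize it at several scales while respecting the smoothness of each client and every pairwise dissimilarity.

\section{Federated Learning with Client Dropout}
The clients are indexed by $\mathcal K=\{1,\dots,K\}$, and the objective is
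\[
f(w)=\frac1K\sum_{k=1}^K F^k(w),\qquad F^k(w)=\Ex_{\xi\sim\mathcal D^k}F^k(w;\xi),
\]
where $w$ lies in a Euclidean space of any finite dimension. A \emph{pattern} is a fixed sequence of sets $\mathcal S_1,\mathcal S_2,\ldots\subseteq\mathcal K$. In round $t$, each \emph{active} client $k\in\mathcal S_t$ answers $E$ queries. A query at $w$ returns $\nabla F^k(w;\xi)$ for a fresh independent sample $\xi$. After the last round the algorithm outputs a model $\hat w$.

A \emph{$D$-stage algorithm} divides the queries of each round into $D$ stages in a fixed way. Its query points may depend arbitrarily on a random seed, on the whole pattern, and on all answers of all clients in earlier stages. Mini-batch methods have $D=1$. Methods with $E$ local steps, such as FedAvg and FL-FDMS, have $D=E$.

We write $\av(u)=\frac1K\sum_k u_k$ and $\|X\|_{\rm rms}=(\Ex\|X\|^2)^{1/2}$. The symbols $C$, $\lesssim$ and $\gtrsim$ involve only absolute constants.

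\section{Convergence Analysis}
An \emph{instance} is a family of losses, with an initial model $w_1$, that satisfies the following assumptions.

\begin{assumption}[Smoothness]\label{a:1}
Each $\nabla F^k$ is $L$-Lipschitz, and $f(w_1)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Local Gradient Estimator]\label{a:2}
For all $k$ and $w$, $\Ex\nabla F^k(w;\xi)=\nabla F^k(w)$ and $\Ex\|\nabla F^k(w;\xi)-\nabla F^k(w)\|^2\le\rho_L^2$.
\end{assumption}
\begin{assumption}[Pairwise Dissimilarity]\label{a:3}
For all $k,j,w$, we have $\|\nabla F^k(w)-\nabla F^j(w)\|\le d_{kj}$, where $d$ is a pseudometric on $\mathcal K$ with values in $[0,\infty]$.
\end{assumption}

Assumption \ref{a:3} is vacuous if $d_{kj}=\infty$ for all $k\ne j$, a case we denote by $d=\infty$. Wang and Xu bound the mean squared difference of two clients' updates by $\sigma_{k,j}^2$. If $E=1$, or if their bound holds for all small local learning rates, Jensen's inequality allows $d_{kj}\le\sigma_{k,j}/E$. Unlike $\sigma_{k,j}$, the number $d_{kj}$ need not account for sampling noise.

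Since $\|\nabla f(w_1)\|^2\le 2L\Delta$, a target accuracy $\eps$ with $\eps^2>L\Delta$ is met, up to a constant, by returning $w_1$. We assume $0<\eps^2\le L\Delta$ and put
\[
\sigma^2=\frac{\rho_L^2}{E},\qquad \nu=\frac{\sigma^2}{K\eps^2},\qquad N=\Big\lceil\frac{L\Delta}{\eps^2}\Big\rceil\le\frac{2L\Delta}{\eps^2}.
\]

\begin{theorem}\label{thm:general}
Let Assumption \ref{a:1} hold. For arbitrary random vectors $g_1,\dots,g_N$, let
\[
x_1=w_1,\qquad x_{i+1}=x_i-\frac{\eps}{L}\frac{g_i}{\|g_i\|},\qquad e_i=g_i-\nabla f(x_i),
\]
with $0/0=0$. Let $\hat w=x_I$, where $I$ is uniform among the $\lceil N/2\rceil$ indices with the smallest $\|g_i\|$. Then
\[
\|\nabla f(\hat w)\|_{\rm rms}\le 3\eps+(2+\sqrt2)\sqrt\Psi,\qquad \Psi=\frac1N\sum_{i=1}^N\Ex\|e_i\|^2 .
\]
\end{theorem}

Proofs are in the appendix. As in \cite[Theorem 1]{wx}, the bound is governed by the substitution errors. Here, however, only rounds in which the model moves are charged, and each move changes every local gradient by at most $\eps$. A client's own report from $m$ moves ago is thus as good as a report from a friend at distance $m\eps$.

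\section{Transport Substitution}
In round $s$, each active client $j$ sends a \emph{report} $g^j_s$, the average of $E$ stochastic gradients at the current model $w_s$. Let $\mathcal R_t=\{(j,s):s\le t,\ j\in\mathcal S_s\}$ index the reports received by round $t$. A \emph{schedule} is a set of rounds at the end of which the model moves, and $n_t$ is the number of moves made before round $t$.

\begin{definition}[Plan]
A plan in round $t$ is an array $\pi\ge0$ on $\mathcal K\times\mathcal R_t$ whose row sums all equal $1/K$. Its weights are $q_{js}=\sum_k\pi_{k,js}$, its estimate is $g=\sum_{(j,s)} q_{js}g^j_s$, and its cost is
\begin{equation}\label{eq:cost}
b_t(\pi)=\sum_{k}\sum_{(j,s)\in\mathcal R_t}\pi_{k,js}\big[d_{kj}+\eps(n_t-n_s)\big]+\sigma\|q\|_2 ,
\end{equation}
where $0\cdot\infty=0$. We let $b_t=\min_\pi b_t(\pi)$, and $b_t=\infty$ if $\mathcal R_t$ is empty.
\end{definition}

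We call the two parts of \eqref{eq:cost} the transport term and the noise term. Ignoring the absent clients, substituting friends, and reusing the latest reports are three particular plans.

\subsection{Algorithm (FL-TS)}
FL with Transport Substitution takes $\eps,L,\Delta,\sigma$ and $d$ as input. In round $t$ the server does the following.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{Collect}. It sends $w_t$ to the active clients and stores their reports.
\item \textbf{Plan}. It minimizes the convex function \eqref{eq:cost}, with ties broken deterministically.
\item \textbf{Move or wait}. If $b_t\le4\eps$, it forms the estimate $g$ and sets $w_{t+1}=w_t-\frac\eps L\,g/\|g\|$. Otherwise $w_{t+1}=w_t$.
\end{enumerate}
After $N$ moves it outputs $\hat w$ as in Theorem \ref{thm:general}. Let $T(\eps)$ be the round of the $N$-th move, or $\infty$ if there is none. The plans never use the values of the reports. Hence $T(\eps)$ is a deterministic number that can be computed from the pattern and the input parameters.

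\subsection{Convergence Analysis}
\begin{lemma}\label{lem:error}
For a deterministic schedule of moves of length at most $\eps/L$, the estimate of a deterministic plan $\pi$ satisfies $\|g-\nabla f(w_t)\|_{\rm rms}\le b_t(\pi)$.
\end{lemma}

Call a schedule \emph{feasible} if $b_t\le4\eps$ in each of its move rounds.

\begin{lemma}\label{lem:greedy}
If some feasible schedule makes $N$ moves by round $T$, then $T(\eps)\le T$.
\end{lemma}

We can now state the main result. Let $J=1+\lceil\log_2K\rceil$.

\begin{theorem}\label{thm:main}
Fix any pattern and any $d$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $T(\eps)<\infty$, then on every instance FL-TS returns, after $T(\eps)$ rounds, a model with $\Ex\|\nabla f(\hat w)\|^2\le(17\eps)^2$.
\item If $T<T(\eps)$, then for every randomized $D$-stage algorithm that uses $T$ rounds there is an instance on which
\[
\Ex\|\nabla f(\hat w)\|^2\gtrsim\frac{\eps^2}{J^2(J^2+D+\log N)} .
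\]
\end{enumerate}
\end{theorem}

\underline{\textbf{Convergence Rate}}: Let $\eps_T$ be the infimum of the $\eps\in(0,\sqrt{L\Delta}]$ with $T(\eps)\le T$, or $\sqrt{L\Delta}$ if there is none. Since $T(\eps)\ge N$, we have $\eps_T^2\ge L\Delta/T$. Part (a), and part (b) applied to $\eps_T/2$, give
\begin{equation}\label{eq:minimax}
\frac{\eps_T^2}{J^2(J^2+D+\log T)}\ \lesssim\ \inf_{D\text{-stage algorithms}}\ \sup_{\text{instances}}\ \Ex\|\nabla f(\hat w)\|^2\ \lesssim\ \eps_T^2 .
\end{equation}
A factor $D$ cannot be avoided on the left: identical clients with exact gradients can take $D$ steps of gradient descent in each round.

By Lemma \ref{lem:greedy}, each feasible schedule yields an explicit rate. Let the \emph{age} $a^k_t$ be $t$ minus the last round $s\le t$ with $k\in\mathcal S_s$, or $t$ if there is no such round. Put $\bar a=\frac1{KT}\sum_{k}\sum_{t\le T}a^k_t$.

\begin{theorem}\label{thm:rates}
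Parts (a) and (b) hold for every $d$, including $d=\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If each client is active in some round $t\le T/2$, then FL-TS with a suitable $\eps$ achieves, within $T$ rounds,
\begin{equation}\label{eq:age}
\Ex\|\nabla f(\hat w)\|^2\lesssim\sqrt{\frac{(1+\bar a)L\Delta\sigma^2}{KT}}+\frac{(1+\bar a)L\Delta}{T}.
\end{equation}
\item If each client $k$ is active in at least $p_k\tau_k\ge1$ of any $\tau_k$ consecutive rounds, then
\begin{equation}\label{eq:periodic}
T(\eps)\le\underbrace{\max_k\tau_k+\nu\av(p^{-1})}_{\text{start-up}}+\frac{L\Delta}{\eps^2}\Big(\av(\tau)+\nu\av(p^{-1/2})^2\Big).
\end{equation}
\item If $d=\infty$ and each client $k$ is active in at most $p_kT$ of the first $T$ rounds, with $p_k>0$, then every algorithm, for any $D$, has on some instance
\[
\Ex\|\nabla f(\hat w)\|^2\gtrsim\min\Big\{\frac{L\Delta}K,\ \frac{\av(p^{-1/2})}{J}\sqrt{\frac{L\Delta\sigma^2}{KT}}\Big\}.
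\]
\end{enumerate}
\end{theorem}

For comparison, the bound of FedSUM \cite{fedsum} under Assumptions \ref{a:1} and \ref{a:2} is of order
\[
\sqrt{\frac{(1+a_{\rm avg})L\Delta\sigma^2}{KT}}+\frac{a_{\max}\big(L\Delta+\frac1K\sum_k\|\nabla F^k(w_1)\|^2\big)}{T},
\]
where $a_{\rm avg}=\frac1T\sum_t\max_ka^k_t$ and $a_{\max}=\max_{t,k}a^k_t\ge1$. We have $\bar a\le a_{\rm avg}\le a_{\max}$, and $a_{\rm avg}/\bar a$ can equal $K$. If the hypothesis of (a) fails, their bound is at least of order $L\Delta$, which $w_1$ already attains.

If client $k$ is active in rounds $\tau_k,2\tau_k,\dots$, then (b) and (c) both apply with $p_k=1/\tau_k$. The corresponding complexity in \cite{malenia,ringleader} is $\frac{L\Delta}{\eps^2}(\max_k\tau_k+\nu\av(\tau))$. In \eqref{eq:periodic} this bracket is paid only once. The leading $\eps^{-4}$ term has the coefficient $\av(\sqrt\tau)^2\le\av(\tau)$, and by (c) this coefficient is optimal up to $O(J^2)$, even with local steps.

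\subsection{Hidden Friendship}
We return to the setting of \cite{wx}, in which the server does not know which clients are similar. Fix $\alpha\in(0,1)$ and $\beta\in(0,\frac12]$, and consider the following conditions.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item At most $\alpha K$ clients are inactive in any round.
\item For every $t$, any two clients are active together in at least $\beta t$ of the first $t$ rounds.
\item Friends $k,j$ satisfy $d_{kj}\le\rho_F$, and each inactive client has an active friend.
\item There are $\delta>0$ and numbers $\mu_k$ with the following property. In a run of FL-FDMS, the similarity score $r^{k,j}_t\in[0,1]$ of two active clients has conditional mean, given the past, at least $\mu_k+\delta/2$ if $j$ is a friend of $k$, and at most $\mu_k-\delta/2$ otherwise.
\end{enumerate}
These correspond to the dropout bound, Assumption 6, Assumption 5, and the score gap behind Lemma 2 of \cite{wx}. Let $d_{\max}=\max_{k,j}d_{kj}$.

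\begin{theorem}\label{thm:friends}
The algorithms in (a) and (b) know neither $d$ nor the friendships.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under (H1)--(H4) and for even $T$, there is an algorithm that achieves, within $T$ rounds,
\[
\Ex\|\nabla f(\hat w)\|^2\lesssim\alpha^2\rho_F^2+\frac{L\Delta}T+\Big(\alpha+\frac1{\sqrt K}\Big)\sigma\sqrt{\frac{L\Delta}T}+\alpha^2d_{\max}^2K^2e^{-\beta\delta^2T/4}.
\]
\item Under (H1) and (H2) alone, FL-TS with $d=\infty$ and a suitable $\eps$ achieves, within $T$ rounds,
\[
\Ex\|\nabla f(\hat w)\|^2\lesssim\frac{\alpha L\Delta}{\log_{1/\beta}T}
\]
for all $T\ge T_0$, where $T_0$ depends only on $\alpha$, $\beta$ and $\sigma^2/(KL\Delta)$.
\item Let $\alpha\le1/3$, $\alpha K\in\mathbb N$ and $\beta\le1/16$. There is a pattern such that, for every $T$, every $D$-stage algorithm has, on some instance satisfying (H1)--(H4),
\[
\Ex\|\nabla f(\hat w)\|^2\gtrsim\min\Big\{\alpha^2\rho_F^2,\ \frac{\alpha L\Delta}{D+\log_{1/\beta}T}\Big\}.
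\]
\end{enumerate}
\end{theorem}

Part (a) uses the friend discovery of \cite{wx} and removes the sampling noise from their floor at a fixed batch size. Part (b) removes the floor altogether. In the range of (c) and for large $T$, the optimal error is therefore $\min\{\alpha^2\rho_F^2,\ \alpha L\Delta/\log_{1/\beta}T\}$, up to absolute constants and an additive $O(T^{-1/2})$.

\subsection{Reducing Storage and Computation}
The size of the planning problem need not grow with $t$. A plan of cost at most $4\eps$ puts mass at most $1/(2K)$ on reports with $n_t-n_s>8K$. Deleting these entries and rescaling the rows at most doubles every remaining entry, and hence the cost. The server may thus discard such reports and move whenever the restricted cost is at most $8\eps$. The schedule of FL-TS is feasible for this rule, and the proof of Lemma \ref{lem:greedy} applies unchanged. The variant stops by round $T(\eps)$, and the constant $17$ in Theorem \ref{thm:main} becomes $31$. By convexity and symmetry, reports of one client with the same $n_s$ can be given equal weights, so only their sum and number are needed. The server then stores $O(K^2)$ gradient vectors.

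\section{An Example}
This paper contains no experiments, so we compare guarantees on one pattern. One client is active every $K^2$ rounds, and the others are always active. The table gives the number of rounds that suffices for error $O(\eps^2)$, up to constants.
\begin{center}
\begin{tabular}{ll}
\toprule
Method & Rounds\\
\midrule
FedSUM (initial-gradient term omitted) & $N(K^2+K^2\nu)$\\
Malenia SGD & $N(K^2+K\nu)$\\
FL-TS, $d=\infty$ & $N(K+\nu)+K^2+K\nu$\\
FL-TS, slow client within $K\eps$ of another client & $N(1+\nu)$\\
\bottomrule
\end{tabular}
\end{center}
The third row is \eqref{eq:periodic}, and for $N\ge K$ it improves on the second by a factor of order $K$. For the last row, move every $1+\lfloor\nu\rfloor$ rounds and average the reports since the previous move, with the friend in place of the slow client. This plan costs at most $\eps+\sqrt2\eps$.

\section{Conclusion}
The transport cost \eqref{eq:cost} determines both how to substitute for absent clients and how fast any algorithm can converge under a given pattern. The general characterization \eqref{eq:minimax} leaves logarithmic factors open, and it does not say for which patterns local steps realize their possible gain. It also treats $d$ as known. For hidden friendship we proved optimality only in the worst case over (H1)--(H4).

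\appendix
\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem \ref{thm:general}}
Smoothness gives, also when $g_i=0$,
\[
f(x_{i+1})\le f(x_i)-\frac\eps L\big(\|g_i\|-\|e_i\|\big)+\frac{\eps^2}{2L}.
\]
Summing and using $N\eps^2\ge L\Delta$, we get $\frac1N\sum_i\|g_i\|\le\frac32\eps+\frac1N\sum_i\|e_i\|$. At least $N/2$ indices satisfy $\|g_i\|\ge\|g_I\|$. Hence $\|g_I\|\le3\eps+\frac2N\sum_i\|e_i\|$, and $\|g_I\|_{\rm rms}\le3\eps+2\sqrt\Psi$. Given the whole trajectory, each index is chosen with probability at most $2/N$, so $\Ex\|e_I\|^2\le2\Psi$. The claim follows from $\nabla f(\hat w)=g_I-e_I$. \qed

\subsection{Proofs of Lemmas \ref{lem:error} and \ref{lem:greedy} and Theorem \ref{thm:main}(a)}
Write $\zeta^j_s=g^j_s-\nabla F^j(w_s)$. Because the rows of $\pi$ sum to $1/K$,
\[
g-\nabla f(w_t)=\sum_{k,(j,s)}\pi_{k,js}\big(\nabla F^j(w_s)-\nabla F^k(w_t)\big)+\sum_{(j,s)}q_{js}\zeta^j_s .
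\]
Since $L\|w_t-w_s\|\le\eps(n_t-n_s)$, the norm of the first sum never exceeds the transport term. The $\zeta^j_s$, ordered by round and then by client, are martingale differences with $\Ex\|\zeta^j_s\|^2\le\sigma^2$. The weights are deterministic, so the second sum has mean square at most $\sigma^2\|q\|_2^2$. This proves Lemma \ref{lem:error}. For FL-TS it gives $\sqrt\Psi\le4\eps$, and Theorem \ref{thm:main}(a) follows from $3+4(2+\sqrt2)<17$.

For Lemma \ref{lem:greedy}, let $t_i$ and $t'_i$ be the $i$-th move rounds of FL-TS and of the feasible schedule. Mark all quantities of the latter by primes. We show $t_i\le t_i'$ by induction. Assume it for all smaller indices, put $t=t'_i$, and suppose that $t_i\ge t$. Then $n_t=n'_t=i-1$, and $n_s\ge n'_s$ for all $s\le t$. Therefore $b_t\le b'_t\le4\eps$, and $t_i=t$. \qed

\subsection{Proof of Theorem \ref{thm:rates}(a) and (b)}
If consecutive moves are at least $P$ rounds apart and $t$ is a move round, then
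\begin{equation}\label{eq:spacing}
n_t-n_s\le(t-s)/P\qquad\text{for all }s\le t.
\end{equation}

(a) Let $P=\lceil(1+16\bar a)(1+\nu)\rceil$ and suppose that $T\ge8NP$. The rounds in $(T/2,T]$ contain at least $T/(4P)$ disjoint blocks of $P$ consecutive rounds. Call a block good if the mean of $a^k_s$ over its rounds and all clients is at most $8\bar a$. The block means sum to at most $T\bar a/P$, so at most $T/(8P)$ blocks are bad, and at least $N$ are good.

Move at the end of each good block. For each client $k$ and each round $s$ of the block, assign mass $1/(KP)$ from $k$ to the report $(k,s-a^k_s)$, which exists by hypothesis. By \eqref{eq:spacing}, the transport term is at most $\eps(1+8\bar a/P)\le2\eps$. A report that is used $m$ times is used with $m$ distinct ages $a$, so the sum of $2a+1$ over its uses is at least $m^2$. Thus $\|q\|_2^2\le(1+16\bar a)/(KP)$, and the noise term is at most $\eps$. The schedule is feasible, so $T(\eps)\le T$. Finally, $T\ge8NP$ holds when $\eps^2$ is a large constant times the right side of \eqref{eq:age}.

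(b) Let $\kappa=\av(p^{-1/2})$ and
\[
V_k=\nu\min\{\kappa p_k^{-1/2},\ \av(p^{-1})\},\qquad W_k=\tau_k\big(1+\lfloor V_k/\tau_k\rfloor\big),\qquad P=\lfloor\av(W)\rfloor .
\]
Then $V_k\le W_k\le V_k+\tau_k$ and $P\ge\av(W)/2$. Move in round $\max_kW_k$ and every $P$ rounds afterwards. At each move, spread the mass of client $k$ evenly over its own reports from the last $W_k$ rounds. There are at least $p_kW_k$ of them. By \eqref{eq:spacing}, the transport term is at most $\eps\av(W)/P\le2\eps$. If $\sigma>0$, the square of the noise term is at most
\[
\frac{\sigma^2}{K^2}\sum_k\frac1{p_kV_k}\le\frac{\sigma^2}{K^2\nu}\sum_k\Big(\frac{p_k^{-1/2}}\kappa+\frac{p_k^{-1}}{\av(p^{-1})}\Big)=2\eps^2 .
\]
So the schedule is feasible and $T(\eps)\le\max_kW_k+(N-1)P$. Now use $\max_k V_k\le\nu\av(p^{-1})$, $\av(V)\le\nu\kappa^2$ and $N-1\le L\Delta/\eps^2$. \qed

\subsection{Proof of Theorem \ref{thm:friends}(a) and (b)}
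(a) Run FL-FDMS for $T/2$ rounds and freeze its average scores. By (H2), each is an average of at least $\beta T/2$ terms. By (H4) and the Azuma--Hoeffding inequality, the average for $(k,j)$ fails to lie strictly on the correct side of $\mu_k$ with probability at most $e^{-\beta\delta^2T/4}$. Outside an event of probability at most $K^2e^{-\beta\delta^2T/4}$, every client therefore ranks all its friends above all its non-friends.

Condition on this first phase and restart from $w_1$. Put
\[
\tilde\sigma=(\alpha+K^{-1/2})\sigma,\qquad \eps^2=\frac{8L\Delta}T+\tilde\sigma\sqrt{\frac{8L\Delta}T},\qquad P=1+\lfloor\tilde\sigma^2/\eps^2\rfloor .
\]
If $\eps^2>L\Delta$, return $w_1$. Otherwise $NP\le T/2$. Move after each block of $P$ rounds. For each round of the block, a client assigns mass $1/(KP)$ to its own report if it is active, and otherwise to the report of its highest-ranked active client.

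In one round, the mass of the active clients contributes a weight vector of Euclidean norm at most $K^{-1/2}/P$, and the mass of the inactive clients one of norm at most $\alpha/P$. The noise term is thus at most $\tilde\sigma/\sqrt P\le\eps$. The transport term is at most $\alpha\rho_F$ if the rankings are correct, and at most $\alpha d_{\max}$ in any case. Apply Lemma \ref{lem:error} and Theorem \ref{thm:general} conditionally, square, and take expectations.

(b) Let $h=\lceil1/\alpha\rceil$ and $P=1+\lfloor\nu\rfloor$. Consider a schedule made of cycles. A cycle first waits until every client has sent $P$ reports since the last move, and we call $P$ such reports the anchors of that client. It then runs $h$ blocks of $P$ rounds and moves after each block. For each round of a block, a client assigns mass $1/(KP)$ to its report if it is active, and otherwise spreads that mass evenly over its anchors. By (H1), the anchors receive mass at most $\alpha$, so the transport term is at most $\alpha(h-1)\eps\le\eps$. Every weight is at most $1/(KP)$ and the weights sum to one, so the noise term is at most $\sigma/\sqrt{KP}\le\eps$. The schedule is feasible.

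Let $t_m$ be the last round of cycle $m$, with $t_0=0$. By (H2), each client has been active at least $t_m+P$ times by round $\lceil(t_m+P)/\beta\rceil$, and at least $P$ of these rounds come after $t_m$. Since $\beta\le1/2$,
\[
t_{m+1}\le\frac{t_m+P}\beta+1+hP\le\frac{t_m+2hP}\beta,\qquad\text{so}\qquad t_m\le4hP\beta^{-m}.
\]
Choose $m=\lfloor\frac12\log_{1/\beta}T\rfloor$ and $\eps^2=L\Delta/(hm)\le\alpha L\Delta/m$. Then $N=hm$ and $P\le1+hm\sigma^2/(KL\Delta)$. For $T\ge T_0$ we have $m\ge1$ and $T(\eps)\le t_m\le4hP\sqrt T\le T$. Theorem \ref{thm:main}(a) finishes the proof. \qed

\section{Proofs of the Lower Bounds}
We first construct instances in which directions must be discovered one after another, with each direction shared among the clients in prescribed proportions. We then obtain these proportions from the rounds in which FL-TS waits.

\subsection{A Family of Hard Instances}
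A \emph{profile} is a vector $c\in[0,\infty)^K$ with $\av(c)=1$. A \emph{chain} with parameters $M,G\ge1$ consists of links $i=1,\dots,n$, each with a profile $c^i$ and a scale $\lambda_i\ge1$. We require that the scales take at most $M$ distinct values and that
\[
\lambda_i\le2\lambda_{i-1},\qquad \max_kc^i_k\le G\lambda_i\qquad\text{for all }i\ge2 .
\]
Given $\eta>0$ and a constant $C_0$, put
\[
\theta^i_k=\min\{1,\ C_0M\eta^2(c^i_k)^2/\rho_L^2\},
\]
with $0/0=0$. Give each query to client $k$ its own independent coins $\xi_i\sim\text{Bernoulli}(\theta^i_k)$, $i=1,\dots,n$. A \emph{counter} starts at $0$. A stage that begins with counter value $m<n$ raises it to $m+1$ if some query of that stage has $\xi_{m+1}=1$, and otherwise leaves it unchanged.

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that
\begin{enumerate}[label=(\roman*)]
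\item $C_0M\eta\,|c^i_k-c^i_j|\le d_{kj}$ for all $i,k,j$;
\item $C_0MG\eta^2\sum_i\lambda_i\le L\Delta$;
\item with probability at least $1/2$, the counter is below $n$ after round $T$.
\end{enumerate}
Then every algorithm with these stages has $\Ex\|\nabla f(\hat w)\|^2\ge\eta^2/1024$ on some instance.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $x=(x_1,\dots,x_n)$ have blocks in $\mathbb R^R$, and let $v_1,\dots,v_n\in\mathbb R^R$ be unit vectors. Define
\begin{gather*}
z_i=\frac{\langle v_i,x_i\rangle}{\sqrt{\lambda_i^2+\|x_i\|^2}}\in(-1,1),\qquad
Q_i=\sum_{j\ge i:\ \lambda_j\ge\lambda_i/2}\psi(2z_j)^2,\\
H(x)=\sum_{i=1}^n\frac{\|x_i\|^2}{8\lambda_i}-\langle v_1,x_1\rangle-\sum_{i=2}^n\lambda_i\psi(z_{i-1})(1+z_i),\\
A_1(x)=\langle v_1,x_1\rangle,\qquad A_i(x)=\lambda_i\,\psi(z_{i-1})\,z_i\,\big(1-\psi(Q_i)\big)\quad(i\ge2),\\
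H^k(x;\xi)=H(x)+\sum_{i=1}^n\Big(1-\frac{c^i_k\xi_i}{\theta^i_k}\Big)A_i(x).
\end{gather*}
Then $H^k:=\Ex H^k(\cdot\,;\xi)=H+\sum_i(1-c^i_k)A_i$, and the average of the $H^k$ is $H$.

\emph{Derivatives.} The function $z_j$ depends only on block $j$, with $\|\nabla z_j\|\le C/\lambda_j$ and $\|\nabla^2z_j\|\le C/\lambda_j^2$. The $i$-th term of the last sum in $H$ involves only blocks $i-1$ and $i$, and its Hessian has norm at most $C/\lambda_i\le C$. Treating even and odd $i$ separately gives $\|\nabla^2H\|\le C$.

The summands of $Q_i$ depend on distinct blocks of scale at least $\lambda_i/2$. Hence $\|\nabla Q_i\|^2\le CQ_i/\lambda_i^2$ and $\|\nabla^2Q_i\|\le C/\lambda_i^2$. The derivatives of $\psi$ vanish at $Q_i$ unless $Q_i\le\frac12$. So each of $\psi(z_{i-1})$, $z_i$ and $1-\psi(Q_i)$ is bounded by $1$ in absolute value, with gradient at most $C/\lambda_i$ and Hessian at most $C/\lambda_i^2$. It follows that
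\[
\|\nabla A_i\|\le C,\qquad\|\nabla^2A_i\|\le C/\lambda_i\quad(i\ge2),\qquad\|\nabla A_1\|=1,\qquad\nabla^2A_1=0 .
\]

Call $i\ge2$ \emph{live} at $x$ if $z_{i-1}\ge\frac14$ and $Q_i\le\frac12$. If $i$ is not live, then $A_i$ vanishes near $x$. Suppose that $i<i'$ are both live and have the same scale. Then $j=i'-1$ satisfies $j\ge i$, $\lambda_j\ge\lambda_i/2$ and $\psi(2z_j)=1$, so $Q_i\ge1$, a contradiction. Thus at most $M$ links are live at any point. Using $|1-c^i_k|\le G\lambda_i$ for $i\ge2$ and the independence of the coins, we obtain an absolute constant $C_1\ge1$, independent of $C_0$, such that
\begin{gather*}
\|\nabla^2H^k\|\le\ell:=C_1MG,\qquad \|\nabla H^k-\nabla H^j\|\le C_1M\max_i|c^i_k-c^i_j|,\\
\Ex\|\nabla H^k(x;\xi)-\nabla H^k(x)\|^2=\sum_{i:\ 0<\theta^i_k<1}(c^i_k)^2\frac{1-\theta^i_k}{\theta^i_k}\|\nabla A_i\|^2\le\frac{C_1\rho_L^2}{C_0\eta^2}.
\end{gather*}
Also $H(0)=0$ and $H\ge-2\sum_i\lambda_i$. Take $C_0=2C_1$, $w_1=0$ and
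\[
F^k(w;\xi)=\frac{\eta^2\ell}L\,H^k\Big(\frac{Lw}{\eta\ell};\xi\Big).
\]
This rescaling multiplies gradients by $\eta$ and Hessians by $L/\ell$. By (i) and (ii), Assumptions \ref{a:1}--\ref{a:3} hold. We continue in the variable $x$.

\emph{Large gradient.} We claim that $z_n<\frac12$ implies $\|\nabla H(x)\|\ge\frac1{16}$. Let $i$ be the first index with $z_i<\frac12$. Write $z=z_i$, $v=v_i$, $s=(1+\|x_i\|^2/\lambda_i^2)^{1/2}\ge1$ and $y=x_i/(s\lambda_i)$. Then $z=\langle v,y\rangle$, $\|y\|^2=1-s^{-2}$, and
\[
\nabla_{x_i}H=\frac{sy}4-\Gamma\,\frac{v-zy}s-\one_{i=1}v,\qquad
\Gamma=\one_{i\ge2}+\one_{i<n}\frac{\lambda_{i+1}}{\lambda_i}\psi'(z)(1+z_{i+1})\ge\one_{i\ge2}.
\]
Consequently
\[
\langle\nabla_{x_i}H,\ y-v\rangle=\frac{s(1-z)}4-\frac1{4s}+\frac\Gamma s\Big[1-z^2-\frac z{s^2}\Big]+\one_{i=1}(1-z).
\]
The bracket is nonnegative, and it is at least $\frac14$ when $|z|\le\frac12$. If $i=1$, the right side is at least $\frac18-\frac14+\frac12$. If $i\ge2$ and $|z|\le\frac12$, it is at least $s/8$. If $z<-\frac12$, it is at least $\frac38-\frac14$. In all cases it is at least $\frac18$, and $\|y-v\|\le2$ proves the claim.

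\emph{Information.} Call $x$ \emph{$m$-safe} if $z_j<\frac18$ for all $j>m$. Let $m<n$. Near an $m$-safe point, $\psi(z_j)=\psi(2z_j)=0$ for all $j>m$. So the non-quadratic terms of index greater than $m+1$ vanish, $Q_{m+1}=0$, and the summands with $j>m$ can be deleted from every $Q_i$. If $m\ge1$, the two non-quadratic terms of index $m+1$ add up to
\[
-\lambda_{m+1}\psi(z_m)-\frac{c_k^{m+1}\xi_{m+1}}{\theta_k^{m+1}}\,\lambda_{m+1}\psi(z_m)z_{m+1}.
\]
If $m=0$, they add up to $-(c^1_k\xi_1/\theta^1_k)\langle v_1,x_1\rangle$. Near an $m$-safe point, $H^k(\cdot\,;\xi)$ therefore equals a \emph{reduced formula} that involves only $v_1,\dots,v_{m+1}$, and involves $v_{m+1}$ only if $\xi_{m+1}=1$. For $m=n$, the reduced formula is $H^k(\cdot\,;\xi)$ itself.

Draw the $v_i$ independently and uniformly from the sphere. Consider a simulated run in which each query, safe or not, is answered by the reduced formula for the counter value at the start of its stage. Condition on all coins and on the seed of the algorithm. This fixes the counter at all times. By induction over the stages, a query or output produced when the counter equals $m$ is a function of $v_1,\dots,v_m$. At such a point, for $j>m$, we have $\Ex z_j^2\le1/R$ and so $\Pr(z_j\ge\frac18)\le64/R$.

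Take $R\ge256n(KET+1)$. With probability at least $3/4$, all queries and the output of the simulated run are safe for their counter values. In that case the simulated and true runs coincide. By (iii), with probability at least $1/4$ the counter also ends below $n$. Then the output has $z_n<\frac18$, and $\|\nabla f(\hat w)\|\ge\eta/16$. The bound $\eta^2/1024$ thus holds on average over the $v_i$, and hence for some fixed choice of them.
\end{proof}

\subsection{Profiles from Waiting Rounds}
\begin{lemma}\label{lem:dual}
If $b_t>4\eps$, there are a height $h\in\{1,2,4,\dots,2^{J-1}\}$ and a profile $c$ such that, for all clients $k$ and $l$,
\[
c_k\le Jh,\qquad|c_k-c_l|\le\frac{Jd_{kl}}{2\eps},\qquad\sum_{(j,s)\in\mathcal R_t:\ n_t-n_s<h}c_j^2\le\frac{J^2\sigma^2}{4\eps^2}.
\]
\end{lemma}
\begin{proof}
For $y\in[0,\infty)^{\mathcal R_t}$ with $\|y\|_2\le\sigma$, let
\[
U_k=\min_{(j,s)\in\mathcal R_t}\{d_{kj}+\eps(n_t-n_s)+y_{js}\},
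\]
where an empty minimum is $\infty$. We can choose $y$ so that $\av(U)>4\eps$. Indeed, if $b_t=\infty$, then some client has no report at finite distance, and $y=0$ works. Otherwise, the plans supported on entries with $d_{kj}<\infty$ form a nonempty compact convex set. Since $\sigma\|q\|_2=\max_y\langle q,y\rangle$, the minimax theorem for bilinear functions gives $b_t=\max_y\av(U)$.

Let $\tilde U_k=\min\{U_k,2^{J+1}\eps\}$. As $2^{J+1}\ge4K$, we still have $\av(\tilde U)\ge4\eps$. The triangle inequality gives $|\tilde U_k-\tilde U_l|\le d_{kl}$. For each of the $J$ heights $h$, put
\[
u^h_k=\min\{(\tilde U_k-2h\eps)_+,\ 2h\eps\}.
\]
The intervals $[2h\eps,4h\eps]$ tile $[2\eps,2^{J+1}\eps]$, so $\sum_hu^h_k=(\tilde U_k-2\eps)_+$. Hence some $u=u^h$ has $\av(u)\ge2\eps/J$. It satisfies $u_k\le2h\eps$ and $|u_k-u_l|\le d_{kl}$. If $(j,s)\in\mathcal R_t$ and $n_t-n_s<h$, then $U_j\le h\eps+y_{js}$, and so $u_j\le y_{js}$. The profile $c=u/\av(u)$ has all three properties.
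\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}
Since $T<T(\eps)$, FL-TS makes at most $N-1$ moves in rounds $1,\dots,T$. Partition these rounds into intervals, working backwards. Let $t$ be the last round not yet covered. If FL-TS moves in round $t$, declare $\{t\}$ an \emph{open window}. Otherwise take $h$ and $c$ from Lemma \ref{lem:dual}, and declare $\{s\le t:n_t-n_s<h\}$ a \emph{hidden window}.

There are at most $N-1$ open windows. On a hidden window that does not contain round $1$, the sequence $n_s$ takes all the $h$ values $n_t-h+1,\dots,n_t$. These values lie in $\{1,\dots,N-1\}$, and all earlier rounds have smaller values. The heights of such windows therefore sum to at most $N-1$.

Let $r=1+\lceil\log_4N\rceil$. Build a chain by going through the windows in increasing time, giving each link $i$ a profile and a height $h_i$:
\begin{itemize}
\item an open window gets $D$ links of profile $\one$ and height $1$;
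\item a hidden window containing round $1$ gets one link, with its profile and height $1$;
\item any other hidden window gets $r$ links, with its profile and its height.
\end{itemize}
Append a last link of profile $\one$ and height $1$, and set $\lambda_i=\max_{j\ge i}2^{i-j}h_j$. The scales are powers of two in $[1,2^{J-1}]$, and they satisfy $\lambda_i\ge h_i$ and $\lambda_i\le2\lambda_{i-1}$. A link of the second type is link $1$, whose profile is unconstrained. So this is a chain with $M=G=J$, and
\[
\sum_i\lambda_i\le2\sum_ih_i\le2\big(2+(D+r)(N-1)\big)\le4(D+r)N .
\]
Choose
\[
\eta^2=\frac{\eps^2}{8C_0^2J^2(J^2+D+r)}.
\]
Condition (i) of Lemma \ref{lem:hard} follows from Lemma \ref{lem:dual} and $\eta\le\eps/(C_0J^2)$. Condition (ii) follows from $N\le2L\Delta/\eps^2$.

For (iii), fix a hidden window and one of its links $i$. The probability that some query in the window has $\xi_i=1$ is at most
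\[
\sum_{s\text{ in the window}}\ \sum_{j\in\mathcal S_s}E\theta^i_j\le\frac{C_0J\eta^2}{\sigma^2}\cdot\frac{J^2\sigma^2}{4\eps^2}\le\frac14 .
\]
If $\sigma=0$, Lemma \ref{lem:dual} shows that all these $\theta^i_j$ vanish, so the bound still holds. Say that the window \emph{fails} if this event occurs for each of its links. Different links use independent coins, so some hidden window fails with probability at most $\frac14+N4^{-r}\le\frac12$.

Suppose that none fails. By induction, the counter at the end of each window is at most the number of links assigned to that window and the earlier ones. Indeed, an open window has only $D$ stages, and a hidden window has a link that the counter cannot reach during that window. Because of the appended link, the counter ends below $n$. Lemma \ref{lem:hard} now gives the result. \qed

\subsection{Proof of Theorem \ref{thm:rates}(c)}
We may assume that $\sigma>0$ and $p_1\le\dots\le p_K$. Let $j$ maximize $\frac jKp_j^{-1/2}$, and call the maximum $\kappa_*$. Then $\av(p^{-1/2})\le\kappa_*\sum_{k=1}^K1/k\le J\kappa_*$. Put
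\[
\eta^2=\frac1{2C_0}\min\Big\{\frac{L\Delta}K,\ \kappa_*\sqrt{\frac{L\Delta\sigma^2}{KT}}\Big\},\qquad n=\Big\lfloor\frac{jL\Delta}{C_0K\eta^2}\Big\rfloor\ge2 .
\]
Take $n$ links of scale $1$, all with the profile $\frac Kj\one_{\{1,\dots,j\}}$, so that $M=1$ and $G=K/j$. Conditions (i) and (ii) hold. Since $\theta^i_k$ does not depend on $i$, the expected final value of the counter is at most the sum of these probabilities over all queries. That sum is at most
\[
jp_jT\,\frac{C_0\eta^2K^2}{j^2\sigma^2}\le\frac{jL\Delta}{4C_0K\eta^2}\le\frac n2 .
\]
Markov's inequality gives (iii), and Lemma \ref{lem:hard} applies. \qed

\subsection{Proof of Theorem \ref{thm:friends}(c)}
We may assume that $\rho_F>0$. Let $d_{kj}=\rho_F$ for all $k\ne j$ and declare all clients friends. Then (H4) holds with $\mu_k=-\delta/2$, and (H3) holds whenever some client is active.

Take disjoint groups $\mathcal G_0,\mathcal G_1,\mathcal G_2$ of $\alpha K$ clients each, and let $\gamma=\lfloor\beta^{-1/4}\rfloor\ge2$. All clients are active in round $1$. In window $m\ge1$, which consists of the rounds in $(\gamma^{m-1},\gamma^m]$, exactly the group $\mathcal G_{m\bmod3}$ is inactive. This gives (H1). For $t\le\gamma^4$, round $1$ gives (H2). If $t$ lies in window $m\ge5$, then any two clients are both active throughout one of the three preceding windows. That window has length at least $\gamma^{m-4}\ge\beta t$, so (H2) holds again.

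Since $\gamma\ge\beta^{-1/8}$, at most $1+8\log_{1/\beta}T$ windows meet the first $T$ rounds. Take $D$ links of profile $\one$, then one link of profile $\alpha^{-1}\one_{\mathcal G_{m\bmod3}}$ for each such window $m$, and then one link of profile $\one$. All scales equal $1$, so $M=1$, $G=1/\alpha$, and $n\le D+2+8\log_{1/\beta}T$. After round $1$ the counter is at most $D$. During window $m$ it cannot reach $D+m$, because $\theta^{D+m}_k=0$ for every active client. Thus (iii) holds with probability one. Conditions (i) and (ii) hold for
\[
\eta^2=\min\Big\{\frac{\alpha^2\rho_F^2}{C_0^2},\ \frac{\alpha L\Delta}{C_0n}\Big\},
\]
and Lemma \ref{lem:hard} completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{wx} H. Wang and J. Xu. Combating client dropout in federated learning via friend model substitution. arXiv:2205.13222, 2022.
\bibitem{saga} S. J. Reddi, S. Sra, B. P\'oczos, and A. Smola. Fast incremental method for smooth nonconvex optimization. \emph{IEEE CDC}, 2016.
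\bibitem{fedsum} R. You and S. Pu. FedSUM family: Efficient federated learning methods under arbitrary client participation. arXiv:2512.18275, 2025.
\bibitem{malenia} A. Tyurin and P. Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. \emph{NeurIPS}, 2023.
\bibitem{ringleader} A. Maranjyan and P. Richt\'arik. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860, 2025.
\bibitem{yan} Y. Yan et al. Distributed non-convex optimization with sublinear speedup under intermittent client availability. arXiv:2002.07399, 2020.
\bibitem{mifa} X. Gu, K. Huang, J. Zhang, and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. \emph{NeurIPS}, 2021.
\bibitem{mimic} Y. Sun, Y. Mao, and J. Zhang. MimiC: Combating client dropouts in federated learning by mimicking central updates. arXiv:2306.12212, 2023.
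\bibitem{wangji} S. Wang and M. Ji. A unified analysis of federated learning with arbitrary client participation. arXiv:2205.13648, 2022.
\bibitem{swe} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.
\bibitem{su} L. Su, M. Xiang, J. Xu, and P. Yang. Federated learning in the presence of adversarial client unavailability: Minimax rates. arXiv:2305.19971, 2023.
\bibitem{tyurin} A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.
\bibitem{tyurin26} A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.
\bibitem{cm} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
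\bibitem{donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 1994.
\bibitem{kallus} N. Kallus. Generalized optimal matching methods for causal inference. \emph{JMLR}, 21, 2020.
\bibitem{avot} H. Rahimi and D. Kalogerias. FedAVOT: Exact distribution alignment in federated learning via masked optimal transport. arXiv:2509.14444, 2025.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\end{thebibliography}

\end{document}
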